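# Placing the Dots — The Distortion of Density-Connectivity in Any Normed Space, up to a Constant Factor and One Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density-connectivity distance (dc-dist) stores all DBSCAN* clusterings of a dataset in one ultrametric. To draw it, or to pass it to an algorithm that expects coordinates, one must embed it in few dimensions. We determine how well this can be done, up to an absolute constant factor in the distortion and one dimension.

For a finite ultrametric and real $p\ge1$, let $\Gamma_p$ be the number given by a linear-time volume recursion on its dendrogram. Embeddings into $d$-dimensional normed spaces have distortion at least $\Gamma_d-1$. We prove that *every* normed space of dimension $d\ge2$ admits an embedding with distortion $C\gamma^{-4/d}\Gamma_{d-\gamma}$ for all $0<\gamma\le1$, where $C$ is a large absolute constant. Hence, after adding one dimension, any norm is as good as the best norm up to a constant factor. Without the added dimension we obtain $O(\Gamma_d^{1+8/d})$, which is optimal up to a constant factor when $\Gamma_d\le 2^d$. For Euclidean targets, the embeddings can be found in randomized polynomial time.

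## KEYWORDS

density-based clustering, ultrametric space, dimension reduction, distortion, normed space

## 1 INTRODUCTION

Beer et al. [1] showed that DBSCAN*, $k$-center and spectral clustering can be studied through a single ultrametric, the dc-dist. Their experiments embed this distance by multidimensional scaling and find that clustering quality often survives a low target dimension. They attribute this to the many equal distances in an ultrametric. This raises a basic question: how many dimensions does a given density-based hierarchy need, and which of its features decide this?

We measure an embedding by its distortion. For this measure, equal distances are not the explanation: an ultrametric with only one distance value is, up to a constant factor, the hardest one on $n$ points. A volume argument of Bădoiu et al. [2] gives a lower bound for each individual hierarchy. The published upper bounds miss it by a power of the optimal distortion [2], or by a factor that depends on the dimension and on the spread of the distances [3].

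Our main result is that volume is essentially the only obstruction, in every dimension and for every norm. Write $c_E(X)$ for the least distortion of a finite ultrametric $X$ in a normed space $E$ of dimension $d\ge2$. For all $0<\gamma\le1$,

$$\Gamma_d(X)-1\ \le\ c_E(X)\ \le\ C\,\gamma^{-4/d}\,\Gamma_{d-\gamma}(X).$$

Neither bound refers to the norm, and $C$ is absolute. Taking $\gamma=2^{-d}$ costs only a constant factor, so the two bounds involve dimensions that are exponentially close.

The difficulty is that losses multiply along the dendrogram. Packing the children of a cluster as balls wastes a factor exponential in $d$ at each level. We instead cut space into irregular pieces and control their boundaries with a potential function. Apart from the gaps that must separate clusters, this wastes only an exponentially small fraction of the volume per level.

In summary, we:

- match the volume bound up to an absolute constant and the loss of $\gamma$ in the dimension (Theorem 3.1).
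- deduce that $c_F(X)\le C\,c_E(X)$ for all finite-dimensional normed spaces with $\dim F>\dim E$, and determine the dimension needed for a given distortion up to an additive one, at a constant factor in the distortion (Corollary 3.3).
- determine the optimal distortion up to an absolute constant, without an added dimension, whenever $d\ge2$ and $\Gamma_d\le2^d$. This includes all $d\ge\max\{2,\sqrt{\log_2 n}\}$.
- give a randomized algorithm that constructs the embeddings, given oracles for the norm and for sampling its unit ball (Theorem 6.1).

## 2 A SIZE FOR DENSITY-BASED HIERARCHIES

**Notation.** Let $(X,\rho)$ be an ultrametric space with $n\ge2$ points, and let $\Delta$ be the ratio of its largest to its smallest positive distance. A *cluster* is a closed ball of $X$. The clusters form the dendrogram, and the *height* $h(v)$ of a cluster is its diameter. Let $\mathcal C_\varepsilon(v)$ be the partition of $v$ by the relation $\rho\le\varepsilon$.

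For the dc-dist, $\mathcal C_\varepsilon(X)$ consists of the density-connected components of the core points, with each other point as a singleton [1]. Conversely, every finite ultrametric is a dc-dist with $minPts=2$: it embeds isometrically in Euclidean space [4] and equals its own minimax distance.

The *distortion* of an injective map $f:X\to E$ is the ratio of the largest to the smallest value of $\|f(x)-f(y)\|/\rho(x,y)$ over $x\ne y$. Its infimum over $f$ is $c_E(X)$. In a real normed space of dimension $d$, we write $B(z,r)$ for closed balls and scale the volume $|\cdot|$ so that $|B(z,r)|=r^d$.

### 2.1 Size and Crowding

**Definition 2.1. Size and crowding**

For real $p\ge1$, the *size* of a singleton is $s_p=0$. The size of any other cluster is

$$s_p(v)=\Big(\sum_{u\text{ child of }v}\big(s_p(u)+h(v)-h(u)\big)^p\Big)^{1/p}.$$

The *crowding* of $X$ is $\Gamma_p=\max_v s_p(v)/h(v)$, taken over non-singleton clusters.

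For integer $p$ this is a variant of the recursion in [2]. It takes $O(n)$ arithmetic operations and powers, given the dendrogram.

### 2.2 Properties

By induction, $h(v)\le s_p(v)\le(\#v)^{1/p}h(v)$. Hence $1\le\Gamma_p\le n^{1/p}$, with equality on the right when all distances are equal. Also, $\Gamma_p$ is nonincreasing in $p$.

The size is an integral over all DBSCAN* radii. For a probability measure $\nu$ on $v$, put

$$H_\nu(\varepsilon)=\sum_{C\in\mathcal C_\varepsilon(v)}\nu(C)^{1-1/p},$$

with $0^0=1$. This function is nonincreasing, because $x^{1-1/p}$ is subadditive.

**Lemma 2.2.** *For every cluster $v$ and $R\ge h(v)$,*

$$s_p(v)+R-h(v)=\max_\nu\int_0^R H_\nu(\varepsilon)\,d\varepsilon .$$

*Proof.* The range $[h(v),R]$ contributes $R-h(v)$, which settles singletons. Otherwise write $\nu=\sum_u m_u\nu_u$, where $\nu_u$ is a probability measure on the child $u$. For $\varepsilon<h(v)$ we have $H_\nu=\sum_u m_u^{1-1/p}H_{\nu_u}$. Maximize over each $\nu_u$ by induction, and then use Hölder duality:

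$$\|x\|_p=\max\Big\{\sum_u m_u^{1-1/p}x_u:\ m\text{ a probability vector}\Big\}\qquad(x\ge0).\tag{1}$$

This gives the recursion of Definition 2.1. □

### 2.3 A Dyadic Version

Our construction uses rounded heights. Let $2^{t_0}$ be the largest power of two below the smallest positive distance, and let $2^{t_1}$ be the smallest power of two that is at least $h(X)$.

The *dyadic tree* has one node $v$ for each integer $t\in[t_0,t_1]$ and each set in $\mathcal C_{2^t}(X)$. This node has *label* $\ell(v)=2^t$. Its children are the nodes of label $\ell(v)/2$ that it contains, and there may be just one. Points in different children of $v$ satisfy

$$\ell(v)/2<\rho(x,y)\le\ell(v).\tag{2}$$

Set $a_p(v)=2\ell(v)$ at the leaves, and elsewhere

$$a_p(v)^p=\sum_{u\text{ child of }v}\big(a_p(u)+\ell(v)\big)^p.\tag{3}$$

**Lemma 2.3.** *Every node satisfies $2\ell(v)\le a_p(v)\le4\Gamma_p\,\ell(v)$.*

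*Proof.* The lower bound follows by induction. Let $\ell(v)=2^t$. Applying (1) repeatedly gives

$$a_p(v)=\max_\nu\Big[2^{t_0+1}H_\nu(2^{t_0})+\sum_{j=t_0}^{t-1}2^{j+1}H_\nu(2^j)\Big].$$

Since $H_\nu$ is nonincreasing, the bracket is at most $4\int_0^{2^t}H_\nu$. By Lemma 2.2, this is at most $4(s_p(v)+2^t-h(v))\le4\Gamma_p2^t$. □

**Lemma 2.4.** *Let $d\ge2$ and $\gamma=(4\Gamma_d)^{-2}$. Then $a_{d-\gamma}(v)\le8\Gamma_d\,\ell(v)$ for every node.*

*Proof.* Put $p=d-\gamma$ and $G=4\Gamma_d$. We show $a_p\le2a_d$ by induction; this is clear at the leaves. For the children of $v$, put $x_u=a_d(u)+\ell(v)$. Then $\ell(v)\le x_u\le a_d(v)\le G\ell(v)$, so

$$a_p(u)+\ell(v)\le2x_u-\ell(v)\le2x_u\,e^{-1/(2G)}.$$

Moreover,

$$\sum_u x_u^p\le\ell(v)^{-\gamma}a_d(v)^d\le G^\gamma a_d(v)^p.$$

Finally $G^{\gamma/p}\le e^{1/(2G)}$, because $\gamma=G^{-2}$ and $\ln G\le G/2$. Thus $a_p(v)\le2a_d(v)$, and Lemma 2.3 completes the proof. □

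## 3 CONNECTING CROWDING TO DISTORTION

**Theorem 3.1.** *Let $X$ be a finite ultrametric space and $E$ a normed space of dimension $d\ge2$. For every $0<\gamma\le1$,*

$$\Gamma_d-1\ \le\ c_E(X)\ \le\ 2^{63}\,\gamma^{-4/d}\,\Gamma_{d-\gamma}.$$

*In addition, $c_E(X)\le2^{72}\,\Gamma_d^{1+8/d}$.*

The upper bounds are proved in Secs. 4 and 5. We have not optimized the constants. The lower bound is the argument of [2], which we include in the form we need.

**Lemma 3.2.** *In every dimension $d\ge1$, we have $\Gamma_d\le c_E(X)+1\le2c_E(X)$.*

*Proof.* The Brunn–Minkowski inequality [5] states that $|S+T|^{1/d}\ge|S|^{1/d}+|T|^{1/d}$ for nonempty compact sets. Suppose that $\rho(x,y)\le\|f(x)-f(y)\|\le D\rho(x,y)$ for all $x,y$, and put $T_v=f(v)+B(0,h(v)/2)$.

We claim that $|T_v|^{1/d}\ge s_d(v)/2$. For the children $u$ of $v$, the sets $f(u)+B(0,h(v)/2)$ lie in $T_v$ and overlap only in null sets. By induction and Brunn–Minkowski, each has volume at least $2^{-d}(s_d(u)+h(v)-h(u))^d$. Summing proves the claim.

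On the other hand, $T_v-T_v\subseteq B(0,(D+1)h(v))$. Brunn–Minkowski now gives $s_d(v)\le2|T_v|^{1/d}\le(D+1)h(v)$. □

**Corollary 3.3.** *Let $X$ be a finite ultrametric space, and let $E,F$ be finite-dimensional normed spaces.*

1. *If $\dim F>\dim E\ge1$, then $c_F(X)\le2^{64}c_E(X)$.*
2. *If $\dim E=d\ge2$ and $\Gamma_d\le2^d$, then $\Gamma_d/2\le c_E(X)\le2^{80}\Gamma_d$. The condition on $\Gamma_d$ holds whenever $d\ge\sqrt{\log_2n}$.*
3. *For $D\ge1$, let $d^*$ be the least positive integer with $\Gamma_{d^*}\le D+1$. No normed space of dimension below $d^*$ admits distortion $D$. Every normed space of dimension $d^*+1$ admits distortion $2^{64}D$.*

*Proof.* For (1) and (3), combine Lemma 3.2, the monotonicity of $\Gamma_p$, and Theorem 3.1 with $\gamma=1$. For (2), use the last bound of Theorem 3.1 and $\Gamma_d\le n^{1/d}$. □

The theorem also gives a bound in terms of cluster counts alone. The number $N_v(\varepsilon)$ of sets in $\mathcal C_\varepsilon(v)$ is the optimum of the density-based clustering objective of [1] on $v$.

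**Corollary 3.4.** *Let $\kappa>0$, and suppose that $N_v(\varepsilon)\le M(h(v)/\varepsilon)^\kappa$ for all clusters $v$ and all $0<\varepsilon\le h(v)$. Then every normed space $E$ of dimension $d\ge\kappa+2$ satisfies*

$$c_E(X)\le2^{64}M^{1/(d-1)}\frac{d}{d-\kappa}.$$

*For $M=2$, this is optimal up to an absolute constant for all such $\kappa$ and $E$.*

*Proof.* Hölder's inequality gives $H_\nu\le N_v^{1/p}$. By Lemma 2.2, $\Gamma_p\le M^{1/p}p/(p-\kappa)$ for $p>\kappa$. Take $p=d-1$ in Theorem 3.1.

For optimality, take the complete binary dendrogram with heights $2^{j/\kappa}$, $1\le j\le J$. It satisfies the hypothesis with $M=2$. For uniform $\nu$, $p=d$ and $2^{1/\kappa}\le\varepsilon\le h(X)$, we have $H_\nu(\varepsilon)\ge(h(X)/\varepsilon)^{\kappa/d}$. Hence $\Gamma_d\ge d/(d-\kappa)-o(1)$ as $J\to\infty$, and Lemma 3.2 applies. □

## 4 CUTTING SPACE INTO PIECES

Fix $E$, its dimension $d\ge2$, and $0<\gamma\le1$. For $j\in\mathbb Z$, put

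$$K=2^{14}\gamma^{-1/d},\qquad r_j=K^j,\qquad\beta_j=(128\,r_{j-1})^d,$$

and set

$$\eta=(768/K)^d,\qquad\delta=4^d\eta=(3/16)^d\gamma\le\gamma/16.$$

Here $r_j$ is the radius of a piece of level $j$, and $\beta_j$ is a fee for creating one. The number $\delta$ will be the relative loss per level.

### 4.1 The Value of a Piece

Volume alone does not measure the usefulness of a set, since a scattered set breaks into many small parts when it is cut. We therefore subtract a weighted sum of boundary layers. For $k\ge1$, define

$$g_k=\Big(\frac{1+K^{-k}}{1-K^{-k}}\Big)^d,\qquad\omega_1=2\eta,\qquad\omega_{k+1}=2g_k\omega_k.$$

Since $\ln g_k\le3dK^{-k}$, we have $\prod_kg_k\le2^d$ and hence $\omega_kg_k\le2^{k+d}\eta$. Using $g_k-1\le g_k\ln g_k$, we obtain

$$\eta+\sum_{k\ge1}\omega_k(g_k-1)\le\eta\Big(1+2^d\,\frac{6d}{K-2}\Big)\le\frac\delta2.\tag{4}$$

**Definition 4.1. Piece, value and credit**

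A *piece of level $j$* is given by a 1-Lipschitz function $\varphi:E\to\mathbb R$ that satisfies $\varphi(y)\ge\|y-z\|-r_j$ for some center $z$. Write $P(t)=\{\varphi\le t\}$ and $P=P(0)\subseteq B(z,r_j)$. Its *value*, possibly $-\infty$, is

$$\operatorname{val}(P)=|P|-\sum_{k\ge1}\omega_k\,e_k(P),\qquad e_k(P)=|P(r_{j-k})|-|P|.$$

A *credit* for $P$ is a number $w$ with $\beta_j<w\le\operatorname{val}(P)$.

A piece with a credit is nonempty, and its credit is at most $r_j^d$. Credits are lower estimates of values; we use them so that the same proof covers the algorithm in Sec. 6. A family of sets is *$\lambda$-separated* if points in different sets have distance at least $\lambda$.

**Lemma 4.2.** *Let $P$ be a piece of level $j$ with credit $w$, and let $0<\lambda\le r_{j-1}$. Then $P$ contains a finite, nonempty, $\lambda$-separated family of pieces of level $j-1$ whose credits $w_m$ satisfy*

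$$\sum_m(w_m-\beta_{j-1})\ge\theta_{j-1}w,\qquad\text{where}\quad\theta_i=(1-\delta)(1+\lambda/r_i)^{-d}.$$

*Proof.* Write $r=r_{j-1}$ and $q=(1+\lambda/r)^{-d}$. Draw $z_1,z_2,\dots$ independently and uniformly from $B(z,2r_j)$. Define $P_m$ by the function

$$\varphi_m(y)=\max\Big\{\varphi(y),\ \ \|y-z_m\|-r,\ \ \max_{i<m}\big(r+\lambda-\|y-z_i\|\big)\Big\}.$$

Each $P_m$ is a piece of level $j-1$ inside $P$. For $i<m$, the set $P_i$ lies within distance $r$ of $z_i$, while $P_m$ stays at distance at least $r+\lambda$ from $z_i$. So the pieces are $\lambda$-separated.

*Expected volumes.* Let $0\le t\le r/2$. A point $y$ lies in $P_m(t)$ exactly when $y\in P(t)$, $\|y-z_m\|\le r+t$, and $\|y-z_i\|\ge r+\lambda-t$ for all $i<m$. For $y\in P(t)$, the relevant balls around $y$ lie in $B(z,2r_j)$. Summing a geometric series over $m$ and integrating over $y$ gives

$$\mathbb E\sum_m|P_m(t)|=\Big(\frac{r+t}{r+\lambda-t}\Big)^d|P(t)|\le q\Big(\frac{r+t}{r-t}\Big)^d|P(t)|,\tag{5}$$

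with equality at $t=0$. Taking $t=rK^{-k}$, we get

$$\mathbb E\sum_me_k(P_m)\le q\big[(g_k-1)|P|+g_k\,e_{k+1}(P)\big].\tag{6}$$

*Expected number of pieces.* Let $N$ count the nonempty $P_m$. If $P_m$ is nonempty, then $P_m(r/2)$ contains a ball of radius $r/2$, because $\varphi_m$ is 1-Lipschitz. By (5), $\mathbb EN\le q(6/r)^d|P(r)|$. Therefore

$$\beta_{j-1}\,\mathbb EN\le q\eta\big(|P|+e_1(P)\big).\tag{7}$$

*Expected value.* Put $Z=\sum_m\max\{0,\operatorname{val}(P_m)-\beta_{j-1}\}$. Empty pieces have value at most zero, so $Z\ge\sum_m\operatorname{val}(P_m)-\beta_{j-1}N$. The weights were chosen so that $\eta=\omega_1/2$ and $\omega_kg_k=\omega_{k+1}/2$. Combining (4)–(7) yields

$$\mathbb EZ\ge q\Big[\Big(1-\frac\delta2\Big)|P|-\frac12\sum_k\omega_ke_k(P)\Big]\ge q\Big(1-\frac\delta2\Big)w.\tag{8}$$

Choose an outcome with $N<\infty$ and $Z\ge\mathbb EZ$. Keep the pieces of value above $\beta_{j-1}$, and use their values as credits. □

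### 4.2 Rows of Pieces

A cluster will receive many pieces much smaller than itself, so that rounding to whole pieces costs little. These pieces must also lie close together. We record their proximity in a linear order.

**Definition 4.3. Row, seam and worth**

A *row of level $i$* is a finite sequence of pieces of level $i$ with credits. Between any two consecutive pieces there is a *seam*, which has an *age* $\alpha\in\{1,2,3,4\}$. For each $\alpha$, every run of pieces joined by seams of age at most $\alpha$ must lie in a ball of radius $r_{i+\alpha}$.

A seam of age $\alpha$ has *cost*

$$c_{\alpha,i}=\big(2\cdot4^{4-\alpha}\,r_{i+\alpha-2}\big)^d.$$

The *worth* of the row is the sum of its credits minus the sum of its seam costs. A row is *short* if it has no seam of age 4.

A short row lies in a ball of radius $r_{i+3}$. The costs satisfy

$$c_{1,i}=\beta_i,\qquad c_{\alpha+1,i-1}=4^{-d}c_{\alpha,i},\qquad c_{4,i}\ge2r_{i+2}^d.\tag{9}$$

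**Lemma 4.4.** *Let $0<\lambda\le r_{i-1}$. A short $\lambda$-separated row of level $i$ and worth $W$ can be refined into a $\lambda$-separated row of level $i-1$ and worth at least $\theta_{i-1}W$.*

*Proof.* Replace each piece by its family from Lemma 4.2, in any order, joined by seams of age 1. Increase the age of each old seam by one. The ball conditions and the separation are inherited.

The fees in Lemma 4.2 pay for the new seams, since $c_{1,i-1}=\beta_{i-1}$. The cost of each old seam is multiplied by $4^{-d}\le\theta_{i-1}$. □

### 4.3 Serving Requests

A *request* is a number $V>0$. Its *class* $i(V)$ is the integer with $r_{i(V)+1}\le V^{1/d}<r_{i(V)+2}$. Given $0<\lambda\le r_{i(V)}$, its *demand at level $i\ge i(V)$* is

$$\operatorname{dem}_i(V)=(1+K^{-d})\,V\prod_{k=i(V)}^{i-1}\theta_k^{-1}.$$

Each factor satisfies $\theta_k^{-1}\le4^d$. Hence

$$\operatorname{dem}_i(V)\le2\cdot4^{d(i-i(V))}\,r_{i(V)+2}^d\le c_{4,i}.\tag{10}$$

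**Lemma 4.5.** *Consider finitely many requests $V_u$ with $i(V_u)\le i$ and $0<\lambda\le r_{i(V_u)}$. Suppose a short $\lambda$-separated row of level $i$ has worth at least $\sum_u\operatorname{dem}_i(V_u)$. Then each request can be given a short row of level $i(V_u)$ and worth at least $V_u$. All pieces of these rows lie in the original pieces, and together they are $\lambda$-separated.*

*Proof.* We use induction on the difference between $i$ and the smallest class. There are three steps.

1. *Serve the requests of class $i$.* Give each in turn the shortest prefix of the remaining row that has worth at least $V_u$. Adding a piece raises the worth by at most $r_i^d\le K^{-d}V_u$. So this prefix has worth at most $\operatorname{dem}_i(V_u)$. The rest of the row still covers the remaining demands, because dropping the seam after the prefix only increases its worth.

2. *Refine.* If requests remain, their classes are at most $i-1$, so $\lambda\le r_{i-1}$. By Lemma 4.4, we obtain a row of level $i-1$ whose worth $W$ is at least the sum of their demands at level $i-1$.

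3. *Split.* Cut this row at its seams of age 4. This gives short rows with worths $W_1,\dots,W_b$, where
$$W=\sum_{m\le b}W_m-(b-1)c_{4,i-1}.$$
For $m=1,\dots,b-1$, assign requests to row $m$ as long as their total demand stays at most $W_m$. If any request is left after this, then by (10) row $m$ received total demand above $W_m-c_{4,i-1}$. This also holds if $W_m$ is negative and the row received nothing. So the requests left for the last row, if there are any, have total demand at most $W_b$.

Now apply the induction hypothesis to each short row that received requests. □

## 5 EMBEDDING THE HIERARCHY

**Proposition 5.1.** *Let $p=d-\gamma$, and suppose that $a_p(v)\le G\ell(v)$ at every node of the dyadic tree. Then $c_E(X)\le32K^4G$.*

*Proof.* Write $a=a_p$. Give each node the request and the separation

$$V(v)=a(v)^{p+\gamma/2}\,\big(G\ell(v)\big)^{\gamma/2},\qquad\lambda(v)=\frac{\ell(v)}{8K^2}.$$

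Let $i(v)$ be the class of $V(v)$. The exponents sum to $d$, so

$$a(v)\le V(v)^{1/d}\le G\ell(v).\tag{11}$$

*The request of a node covers the demands of its children.* Let $u$ be a child of $v$, and put $y_u=2a(v)/a(u)\ge2$. By (3) and $\ell(v)=2\ell(u)$,

$$\sum_uV(u)\Big(1+\frac{\ell(v)}{a(u)}\Big)^p\,y_u^{\gamma/2}=V(v).\tag{12}$$

We show that the two extra factors in (12) pay for the gaps and for the waste, respectively. We compute all demands with $\lambda=\lambda(v)$. This is allowed, since Lemma 2.3 and (11) give $\ell(v)\le a(u)<K^2r_{i(u)}$.

For the gaps, use $p\ge d/2$ and $e^{x/2}\le1+x$ on $[0,1]$:

$$\prod_{k\ge i(u)}\Big(1+\frac\lambda{r_k}\Big)^d\le\exp\Big(\frac{2d\lambda}{r_{i(u)}}\Big)\le\exp\Big(\frac{d\,\ell(v)}{4a(u)}\Big)\le\Big(1+\frac{\ell(v)}{a(u)}\Big)^p.$$

For the waste, note that $1\le(V(v)/V(u))^{1/d}\le y_u$. Therefore $0\le i(v)-i(u)\le1+\log_Ky_u$. Using $K^{-d}\le\delta$, $(1-\delta)^{-1}\le e^{2\delta}$ and $y_u\ge2$, we get

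$$(1+K^{-d})(1-\delta)^{-(i(v)-i(u))}\le e^{\delta(3+2\log_Ky_u)}\le y_u^{8\delta}\le y_u^{\gamma/2}.$$

Together with (12), these estimates give

$$\sum_{u\text{ child of }v}\operatorname{dem}_{i(v)}\big(V(u)\big)\le V(v).\tag{13}$$

*Assigning rows.* From the root downward, we give every node $v$ a short $\lambda(v)$-separated row of level $i(v)$ and worth at least $V(v)$.

For the root $o$, put $j=i(o)+3$ and start with the piece $\varphi(y)=\|y\|-r_j$. It has $e_k\le(g_k-1)r_j^d$, so by (4) it can be given the credit $r_j^d/2$. By (10), the demand of $V(o)$ at level $j$, with $\lambda=\lambda(o)$, is at most $2(64r_{j-1})^d\le r_j^d/2$. Lemma 4.5 supplies the row of the root.

Given the row of $v$, inequality (13) and Lemma 4.5 supply rows for its children. All their pieces lie in the pieces of $v$ and are $\lambda(v)$-separated, hence also $\lambda(u)$-separated. Finally, map the point of each leaf to any point of any piece in its row.

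*The distortion.* Let $x$ and $y$ lie in different children of $v$. Their images lie in different pieces of a $\lambda(v)$-separated family. They also lie in the short row of $v$, which fits in a ball of radius $r_{i(v)+3}\le K^2V(v)^{1/d}$. By (2) and (11),

$$\frac{\rho(x,y)}{8K^2}\le\|f(x)-f(y)\|\le2K^2G\,\ell(v)\le4K^2G\,\rho(x,y).$$

So the distortion is at most $32K^4G$. □

*Proof of Theorem 3.1.* The lower bound is Lemma 3.2. We have $32K^4=2^{61}\gamma^{-4/d}$. By Lemma 2.3 we may take $G=4\Gamma_{d-\gamma}$, which gives the first upper bound. By Lemma 2.4 we may instead take $\gamma=(4\Gamma_d)^{-2}$ and $G=8\Gamma_d$. This gives

$$c_E(X)\le2^{64}(4\Gamma_d)^{8/d}\,\Gamma_d\le2^{72}\,\Gamma_d^{1+8/d}.\qquad\square$$

## 6 COMPUTING THE EMBEDDING

We work in the real-arithmetic model, with real powers allowed. We assume oracles that evaluate the norm and sample uniformly from its unit ball.

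**Theorem 6.1.** *With probability at least $2/3$, an embedding that meets the first upper bound of Theorem 3.1 can be computed in time polynomial in $n$, $2^d$, $1/\gamma$ and $\log(2\Delta)$. The same holds for the second upper bound, without the dependence on $\gamma$.*

*Proof.* Let $T=n2^d\log(2\Delta)/\gamma$. Below, "polynomial" means at most $T^{O(1)}$, with an absolute exponent. For the second bound, $1/\gamma=16\Gamma_d^2\le16n$.

Both $K^d$ and $G^d\le8^dn^2$ are polynomial, and so are the numbers of nodes and levels. While we process a node $v$, the pieces of level $i$ are disjoint, have volume above $\beta_i$, and lie in a ball of radius $r_{i(v)+3}\le K^4Gr_i$. So there are polynomially many. A point in a credited piece is found by rejection sampling. It remains to implement Lemma 4.2.

*Truncating the centers.* Define $\xi$ by $\xi r_j^d=2^{-d}\delta\beta_j/8$. Then $1/\xi$ is polynomial, and $\xi r_j^d\le q\delta w/8$.

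Use only the first $m_0$ centers, and let $Z_0$ be their contribution to $Z$. The geometric series behind (5) gives

$$\mathbb E(Z-Z_0)\le r_j^d\big(1-(2K)^{-d}\big)^{m_0}.$$

This is at most $\xi r_j^d$ for a polynomial $m_0$. Since $0\le Z_0\le r_j^d$, Markov's inequality applied to $r_j^d-Z_0$ shows that, with probability at least $\xi/2$,

$$Z_0\ge\mathbb EZ-2\xi r_j^d.\tag{14}$$

*Estimating values.* Each $\varphi_m$ is a maximum of polynomially many terms of the form $\pm(\|y-z'\|-b)$ with $b\ge r$. For $t\le r/2$, the set $P_m(t)\setminus P_m$ is therefore covered by polynomially many sets of the form

$$S=B(z_m,2r)\cap\{y:\ b'\le\|y-z'\|\le b'+t\},\qquad b'\ge r/2.$$

Dilate $S$ about $z'$ by the factors $(1+t/b')^k$, for integers $0\le k<r/(2t)$. The copies overlap only in null sets, and each has volume at least $|S|$. Points move by at most $4kt\le2r$, so all copies lie in $B(z_m,4r)$. Hence $|S|\le(2t/r)(4r)^d$.

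It follows that $e_k(P_m)\le T^{O(1)}K^{-k}r^d$, while $\omega_k\le2^{k+d}$. We may thus truncate the series for the value after $O(\log T)$ terms, with any prescribed inverse-polynomial error relative to $r^d$. The remaining weights are polynomial. Sampling from $B(z_m,2r)$ and Hoeffding's inequality then estimate $\operatorname{val}(P_m)$ within $\xi r_j^d/(2m_0)$ in polynomial time.

*Choosing credits.* Subtract this error bound from each estimate to obtain $w_m$, and keep the pieces with $w_m>\beta_{j-1}$. If (14) holds, then by (8) the kept pieces satisfy

$$\sum_m(w_m-\beta_{j-1})\ge q(1-\delta/2)w-3\xi r_j^d\ge\theta_{j-1}w.$$

Redraw the centers until this inequality is met. Polynomially many draws and samples make the total failure probability less than $1/3$. □

For Euclidean targets both oracles are available. Dimensions above $\lceil\log_2n\rceil+1$ are never needed, since that dimension already gives distortion at most $2^{64}$. The running time is then polynomial in $n$, $d$ and $\log(2\Delta)$. In particular, for every $d\ge1$ we can embed into Euclidean $\mathbb R^{d+1}$ in polynomial time, with distortion within an absolute constant factor of the best attainable in any $d$-dimensional normed space.

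## 7 RELATED WORK

### 7.1 Optimal Embeddings of a Given Ultrametric

Bădoiu et al. [2] introduced the Brunn–Minkowski lower bound used here. They proved that the problem in the plane is NP-hard, and gave an algorithm with distortion $c^{O(d)}$, where $c$ is the optimum. De Berg, Onak and Sidiropoulos [3] obtained an $O(\sqrt d\log^3\Delta)$-approximation for Euclidean $\mathbb R^d$ with fixed $d$.

The method of [3], a hierarchical partition into boxes with some slack at each level, is the closest precursor of ours. Theorem 3.1 gives $O(c^{1+8/d})$ for every norm, and $O(c)$ with one more dimension. For general metrics and fixed $d\ge2$, Euclidean distortion is NP-hard to approximate within a polynomial factor [6].

### 7.2 The Dimension of Ultrametrics

Every $n$-point ultrametric embeds with constant distortion in $\ell_p^{O(\log n)}$ [7]. In Euclidean space, $\log n$ can be replaced by the doubling dimension [8]. Ostrovskii and Randrianantoanina [9] showed that every normed space of dimension $\log n$ admits bounded distortion. This corresponds to the case $d\approx\log n$ of Corollary 3.3(2), which covers all $d\ge\sqrt{\log_2n}$ and is tight for each input up to a constant factor.

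An infinite ultrametric space has a bi-Lipschitz embedding in $\mathbb R^d$ exactly when its Assouad dimension is below $d$ [10, 11]. Corollary 3.4 is a quantitative counterpart for $d\ge\kappa+2$, with a constant independent of the dimension and the norm.

### 7.3 Techniques

Cutting a normed space with randomly centered balls is standard [12], and padding probabilities of exponential form are central in [13]. The integral in Lemma 2.2 has the form of a majorizing-measure functional [14]. The new ingredients are the value in Definition 4.1, which survives random cutting almost without loss, and the seam costs, which convert value into a packing with controlled diameters.

## 8 CONCLUSION

One recursion on the dendrogram determines how well a density-based hierarchy can be embedded, up to an absolute constant factor and one dimension. At this precision the norm is irrelevant, and what matters is how fast clusters split as $\varepsilon$ decreases.

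Two limitations remain. Our constants are too large for practical use. Also, without an added dimension, our bound exceeds $\Gamma_d$ by a factor $O(\Gamma_d^{8/d})$, which is unbounded when $\Gamma_d$ is superexponential in $d$. We have not proved that $c_E(X)\le C\,\Gamma_d$ with an absolute constant in that range.
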